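# A SHORT PROOF OF ASYMPTOTIC CONVERGENCE RATES FOR MONOTONE MULTIGRID WITH CONSTRAINED NEWTON LINEARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kornhuber's polylogarithmic bound for the asymptotic convergence rates of standard and truncated monotone multigrid methods with local damping. The setting is the original one: two space dimensions, uniform refinement, exact Gauß–Seidel smoothing and a non-degenerate discrete solution. Up to terms of second order, one cycle is a product of orthogonal projections. We estimate this product by a multilevel splitting whose components are pointwise dominated by the given function. After $j$ refinements the rate is at most $1-c(j+1)^{-4}$, and at most $1-c(j+1)^{-2}$ for local bilinear forms, with $c$ independent of the nonlinearity. The original assumption on the relative size of the corrections is not needed.

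*Mathematics Subject Classification.* 65N55, 65K10, 65K15.

*Key words and phrases.* Monotone multigrid, variational inequalities, nonlinear interpolation.

## 1. Introduction

On a bounded polygonal domain $\Omega\subset\mathbb R^2$, let $\ell$ be a bounded linear functional on $H^1_0(\Omega)$ and let $a(\cdot,\cdot)$ be a symmetric bilinear form with

$$a_0|v|_1^2\le a(v,v)\le a_1|v|_1^2\qquad\forall v\in H_0^1(\Omega),\tag{1.1}$$

where $a_0>0$ and $|v|_1=\|\nabla v\|_{L^2(\Omega)}$. We call $a(\cdot,\cdot)$ *local* if $a(v,w)=0$ whenever $v$ and $w$ have disjoint supports. Forms induced by differential operators are local, however rough their coefficients. The nonlinearity is a convex function $\Phi$ which is $+\infty$ on $(-\infty,0)$, finite and continuous on $[0,\infty)$, and of class $C^2$ on $(0,\infty)$ with locally Lipschitz $\Phi''$.

Starting from a triangulation $\mathcal T_0$ of $\Omega$, we obtain $\mathcal T_1,\dots,\mathcal T_j$ by repeatedly dividing all triangles into four congruent ones. Let $\mathcal N_k$ be the set of interior vertices of $\mathcal T_k$, let $\mathcal S_k\subset H_0^1(\Omega)$ be the space of linear finite elements, and let $\lambda_p^{(k)}$ be the hat function of a vertex $p$. We seek the unique minimizer $u\in\mathcal S_j$ of

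$$F(v)=\tfrac12a(v,v)-\ell(v)+\sum_{p\in\mathcal N_j}\Phi(v(p))h_p,\qquad h_p=\int_\Omega\lambda_p^{(j)}\,dx.\tag{1.2}$$

This functional is strictly convex, coercive and continuous on its domain $\mathcal K=\{v\in\mathcal S_j\mid v\ge0\}$.

For this problem Kornhuber [8] introduced a standard and a truncated monotone multigrid method, both based on constrained Newton linearization and local damping. His main result [8, Theorems 5.6 and 6.1] states that, for non-degenerate $u$ and exact smoothing, the iterates eventually satisfy

$$\|u-u^{\nu+1}\|_u\le\bigl(1-c\,\gamma_j^{-1}(j+1)^{-4}\bigr)\|u-u^\nu\|_u.\tag{1.3}$$

Here $\|\cdot\|_u$ is induced by the Hessian of $F$ at $u$, and $\gamma_j$ bounds $\|v\|_u/a(v,v)^{1/2}$ for the functions $v\in\mathcal S_j$ that vanish at all nodes where $u$ does. It is also assumed that the square of each coarse grid correction is asymptotically negligible compared with every later non-zero correction of the same cycle [8, (5.32)]. The proof passes through a constrained smooth problem, its Newton linearization and an undamped linear iteration. That iteration is then estimated by the V-cycle theory of Neuß [10] and the splittings of Kornhuber and Yserentant [9].

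Our proof needs neither the intermediate problems nor these two theories. It rests on two observations. First, every single step of the cycle, damped or not, acts on the error as an orthogonal projection *up to second order*. So there is no need to show that damping ever stops, which was the purpose of [8, (5.32)]. Second, interpolating a function by its values of *least modulus* gives multilevel components that it dominates pointwise. Such components respect the contact set and are stable in the part of the norm containing $\Phi''$, so $\gamma_j$ never appears. Apart from elementary facts, we only quote the discrete Sobolev inequality (4.1). For non-degenerate $u$ and exact smoothing, we obtain (1.3) without the factor $\gamma_j^{-1}$, and with exponent $-2$ if $a(\cdot,\cdot)$ is local. Both methods are treated at once.

The tools have well-known sources. Linearization of an iteration at its fixed point is classical [11, Chapter 10]. Our interpolation is a variant of the nonlinear operators of Tai [15] and Badea [1]; see [2, 5] for the related theory of multigrid methods for obstacle problems. Park [13] used such operators to obtain bounds for additive Schwarz methods that are independent of the nonlinearity. In [14] he extended this to successive methods with exact local solvers, and also derived sharp bounds for monotone multigrid for obstacle problems. To our knowledge, these results do not cover the damped Newton corrections of [8]. The summation in Lemma 5.1 follows ideas of [3, 16]. The bisection used there for non-local forms is the Rademacher–Menshov device; see [12] for the corresponding logarithm in Gauß–Seidel estimates.

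## 2. Monotone Multigrid Methods

We first describe the methods of [8]. A node $p\in\mathcal N_j$ is *critical* for $w\in\mathcal K$ if $w(p)=0$, and *regular* otherwise. Let $\mathcal S^\circ(w)$ consist of the functions in $\mathcal S_j$ that vanish at the critical nodes of $w$. Near $w$, the restriction of $F$ to $\mathcal S^\circ(w)$ has a Lipschitz continuous second derivative. Its first and second derivatives at $w$ are

$$\begin{aligned}
F'(w)(v)&=a(w,v)-\ell(v)+\sum_{w(p)>0}\Phi'(w(p))v(p)h_p,\\
a_w(v,v')&=a(v,v')+\sum_{w(p)>0}\Phi''(w(p))v(p)v'(p)h_p.
\end{aligned}$$

As $\Phi''\ge0$, the form $a_w$ is a scalar product. We write $\|v\|_u=a_u(v,v)^{1/2}$ and $\mathcal S^\circ=\mathcal S^\circ(u)$. A cycle $u^\nu\mapsto u^{\nu+1}$ has two stages.

*Fine grid smoothing.* For $p\in\mathcal N_j$ and $w\in\mathcal S_j$, let $M_pw$ be obtained from $w$ by replacing the nodal value $w(p)$ by the solution $y$ of

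$$b_p(w):=\ell(\lambda_p^{(j)})-a\bigl(w-w(p)\lambda_p^{(j)},\lambda_p^{(j)}\bigr)\ \in\ a(\lambda_p^{(j)},\lambda_p^{(j)})\,y+h_p\,\partial\Phi(y).\tag{2.1}$$

For $w\in\mathcal K$, this is the unique minimizer of $F$ on $w+\operatorname{span}\{\lambda_p^{(j)}\}$. In particular $M_pu=u$. Since $\partial\Phi$ is monotone, $M_p$ is Lipschitz continuous. Applying all $M_p$ to $u^\nu$ in a fixed order gives the smoothed iterate $\bar u\in\mathcal K$.

*Coarse grid correction.* This stage stays in the box

$$\mathcal K_{\bar u}=\{w\in\mathcal S_j\mid \tfrac12\bar u\le w\le2\bar u\},$$

whose elements all have the same critical nodes as $\bar u$. The *standard* method uses the directions $\mu_p^{(k)}=\lambda_p^{(k)}$, $p\in\mathcal N_k$, $k=0,\dots,j$. In the *truncated* method, $\mu_p^{(k)}$ is obtained from $\lambda_p^{(k)}$ as follows: for $i=k,\dots,j$ in turn, expand the current function in the nodal basis of $\mathcal S_i$ and drop the terms at critical nodes of $\bar u$. In both cases,

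$$0\le\mu_p^{(k)}\le\lambda_p^{(k)},\qquad \mu_p^{(k)}=\lambda_p^{(k)}\quad\text{if }\lambda_p^{(k)}\in\mathcal S^\circ(\bar u).\tag{2.2}$$

Directions that are zero or lie outside $\mathcal S^\circ(\bar u)$ allow no movement within $\mathcal K_{\bar u}$, and we omit them. The others are numbered $\mu_1,\dots,\mu_m$, level by level from $k=j$ down to $k=0$, with a fixed order of the nodes on each level. We set

$$w_0=\bar u,\qquad w_l=w_{l-1}+s_l\mu_l,\qquad u^{\nu+1}=w_m,$$

with step sizes $s_l$ defined as follows.

At step $l$, local obstacles provide a closed interval $D_l\ni0$ such that $w_{l-1}+z\mu_l\in\mathcal K_{\bar u}$ for all $z\in D_l$. In [8], the end points of $D_l$ depend continuously on $w_0,\dots,w_{l-1}$ and are non-zero when all these arguments equal $u$; see [8, (5.3), (5.4)] and the analogous construction for truncated directions. We only require the following consequence, for some $\delta>0$:

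$$[-\delta,\delta]\subset D_l\quad\text{if }\mathcal S^\circ(\bar u)=\mathcal S^\circ\text{ and }\max_{i<l}\|w_i-u\|_\infty\le\delta.\tag{2.3}$$

Up to a constant, the quadratic Taylor polynomial of $F$ at $\bar u$ takes the value $\frac12\alpha_lz^2-r_lz$ at $w_{l-1}+z\mu_l$, where

$$\alpha_l=a_{\bar u}(\mu_l,\mu_l),\qquad r_l=-F'(\bar u)(\mu_l)-a_{\bar u}(w_{l-1}-\bar u,\mu_l).$$

Its minimizer $z_l\in D_l$ is the point of $D_l$ closest to $r_l/\alpha_l$. The damped step $s_l$ of [8, (5.5)] has the sign of $z_l$ and the modulus

$$|s_l|=\min\left\{|z_l|,\ \frac{2\,(|r_l|-L_lB_l^2)_+}{\alpha_l+L_l(B_l+|z_l|)}\right\},\tag{2.4}$$

where

$$B_l=\sum_{i<l}|s_i|,\qquad L_l=\sum_{\bar u(p)>0}L(p)\mu_l(p)h_p.$$

Here $L(p)$ is a Lipschitz constant of $\Phi''$ on $[\frac12\bar u(p),2\bar u(p)]$. As in [8], it is understood to remain bounded while $\bar u(p)$ ranges over a compact subset of $(0,\infty)$.

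Note that $\|w_{l-1}-\bar u\|_\infty\le B_l$. For $w\in\mathcal K_{\bar u}$, Taylor's formula at each regular node and $0\le\mu_l\le1$ give

$$\begin{aligned}
\bigl|F'(w)(\mu_l)-F'(\bar u)(\mu_l)-a_{\bar u}(w-\bar u,\mu_l)\bigr|&\le L_l\|w-\bar u\|_\infty^2,\\
a_w(\mu_l,\mu_l)&\le\alpha_l+L_l\|w-\bar u\|_\infty.
\end{aligned}\tag{2.5}$$

For completeness we prove global convergence. The descent estimate is that of [8, Proposition 4.1], and the compactness argument is standard (cf. [6, Theorem 4.1]).

**Proposition 2.1.** *For both methods and every $u^0\in\mathcal S_j$, we have $u^\nu\to u$.*

*Proof.* Since $s_lr_l\ge0$, Taylor's formula, (2.5) and (2.4) yield

$$F(w_l)-F(w_{l-1})\le-|s_l|\bigl(|r_l|-L_lB_l^2\bigr)+\tfrac12s_l^2\bigl(\alpha_l+L_l(B_l+|z_l|)\bigr)\le0.$$

Thus, from $u^1\in\mathcal K$ on, no step increases $F$. The iterates are therefore bounded, and the decrease of $F$ per step tends to zero.

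Let $u^*\in\mathcal K$ be the limit of a subsequence of $(u^\nu)$, and let $p$ be the first node visited by the smoother. By continuity $F(M_pu^*)=F(u^*)$, so that $M_pu^*=u^*$. Hence $M_pu^\nu\to u^*$ along the same subsequence, and the argument can be repeated for the following nodes. By (2.1),

$$\ell(\lambda_p^{(j)})-a(u^*,\lambda_p^{(j)})\in h_p\,\partial\Phi(u^*(p))\qquad\forall p\in\mathcal N_j.$$

This gives $0\in\partial F(u^*)$, so $u^*=u$. □

## 3. Linearization of the Cycle

The solution $u$ is called *non-degenerate* if

$$\ell(\lambda_p^{(j)})-a(u,\lambda_p^{(j)})\in\operatorname{int}\bigl(h_p\,\partial\Phi(0)\bigr)\quad\text{for all critical nodes }p\text{ of }u.\tag{3.1}$$

This is condition (5.9) of [8]. For $\mu\in\mathcal S^\circ$, let $P_\mu$ be the $a_u$-orthogonal projection of $\mathcal S^\circ$ onto $\operatorname{span}\{\mu\}$. With the directions $\mu_1,\dots,\mu_m$ determined by the critical nodes of $u$, we put

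$$E=(I-P_{\mu_m})\cdots(I-P_{\mu_1}).$$

Likewise, $G$ denotes the product of the operators $I-P_{\lambda_p^{(j)}}$ over the regular nodes of $u$, in the order of the smoother. In this section, $O(\cdot)$ refers to $\nu\to\infty$ for a fixed discrete problem.

**Lemma 3.1.** *Assume (3.1). Then $u^\nu-u\in\mathcal S^\circ$ for large $\nu$, and*

$$u^{\nu+1}-u=EG(u^\nu-u)+O(\|u^\nu-u\|_u^2).$$

*Proof.* Put $\varepsilon=\|u^\nu-u\|_u$, which tends to zero by Proposition 2.1. The maps $M_p$ are Lipschitz and fix $u$, so every intermediate iterate $w$ of the smoother is $u+O(\varepsilon)$. For large $\nu$, it is therefore positive at the regular nodes of $u$. At a critical node $p$ of $u$, (3.1) gives $b_p(w)\in h_p\partial\Phi(0)$, so (2.1) has the solution $y=0$. Thus $\bar u$ and $u^{\nu+1}\in\mathcal K_{\bar u}$ have the same critical nodes as $u$. From the next cycle on, all intermediate iterates lie in $\mathcal S^\circ$, smoothing at critical nodes changes nothing, and the directions are those occurring in $G$ and $E$.

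We claim that each remaining step $w\mapsto w'=w+s\mu$ satisfies

$$w'-u=O(\varepsilon),\qquad F'(w')(\mu)=O(\varepsilon^2).\tag{3.2}$$

For smoothing steps this is clear, because $F'(w')(\mu)=0$.

For the coarse grid correction, suppose inductively that $B_l=O(\varepsilon)$, starting from $B_1=0$. Then $w_i-u=O(\varepsilon)$ for $i<l$. Since $F'(u)=0$ on $\mathcal S^\circ$, also $r_l=O(\varepsilon)$. As $\alpha_l\ge a(\mu_l,\mu_l)>0$, condition (2.3) gives $z_l=r_l/\alpha_l=O(\varepsilon)$ for large $\nu$. The numbers $L_l$ stay bounded, so the denominator in (2.4) is eventually at most $2\alpha_l$. Consequently,

$$|z_l|-L_lB_l^2/\alpha_l\le|s_l|\le|z_l|.$$

Hence $B_{l+1}=O(\varepsilon)$, $w_l-u=O(\varepsilon)$ and $\alpha_ls_l-r_l=O(\varepsilon^2)$. By (2.5),

$$F'(w_l)(\mu_l)=\alpha_ls_l-r_l+O(\varepsilon^2)=O(\varepsilon^2).$$

This proves (3.2).

Expanding $F'$ at $u$, we infer from (3.2) that $a_u(w'-u,\mu)=O(\varepsilon^2)$, that is, $P_\mu(w'-u)=O(\varepsilon^2)$. As $w'-w$ is a multiple of $\mu$,

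$$w'-u=(I-P_\mu)(w-u)+P_\mu(w'-u)=(I-P_\mu)(w-u)+O(\varepsilon^2).$$

Composing the finitely many steps of a cycle gives the assertion. □

## 4. A Dominated Multilevel Splitting

From now on, $C$ denotes constants depending only on $a_1/a_0$ and $\mathcal T_0$. We write $\operatorname{osc}_Av=\max_Av-\min_Av$ and use the discrete Sobolev inequality in two dimensions,

$$(\operatorname{osc}_tv)^2\le C(j-k+1)\int_t|\nabla v|^2\,dx\qquad\forall v\in\mathcal S_j,\ t\in\mathcal T_k,\ 0\le k\le j.\tag{4.1}$$

See [17, Section 2], or apply [4, Section 4.9] on $t$ after scaling and subtracting the mean value.

Fix $v\in\mathcal S_j$. For each vertex $p$ of $\mathcal T_k$, including those on $\partial\Omega$, choose a point $x_p^{(k)}$ that minimizes $|v(x)|$ among the vertices $x$ of $\mathcal T_j$ with $\lambda_p^{(k)}(x)>0$. Define

$$Q_kv=\sum_pv(x_p^{(k)})\lambda_p^{(k)},\qquad Q_{-1}v=0.$$

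The vertex $p$ itself competes in the minimization, and it is the only competitor if $k=j$. Hence $Q_kv\in\mathcal S_k$ and $Q_jv=v$. We expand the differences as

$$Q_kv-Q_{k-1}v=\sum_{p\in\mathcal N_k}c_p^{(k)}\lambda_p^{(k)}.$$

**Lemma 4.1.** *Let $v\in\mathcal S^\circ$ and $0\le k\le j$. Then $c_p^{(k)}=0$ unless $\lambda_p^{(k)}\in\mathcal S^\circ$, and*

$$\|Q_kv\|_u^2+\sum_{p\in\mathcal N_k}\|c_p^{(k)}\lambda_p^{(k)}\|_u^2\le C(j+1)\|v\|_u^2.\tag{4.2}$$

*Proof.* At every vertex $x$ of $\mathcal T_j$ we have

$$|Q_kv(x)|\le|v(x)|,\qquad |c_p^{(k)}|\le2|v(x)|\quad\text{if }\lambda_p^{(k)}(x)>0.\tag{4.3}$$

Indeed, $|Q_kv(p)|\le|v(x)|$ whenever $\lambda_p^{(k)}(x)>0$, and $Q_kv(x)$ is a convex combination of these nodal values. For such $p$ and $k\ge1$, the number $Q_{k-1}v(p)$ is a convex combination of the values $v(x_q^{(k-1)})$ with $\lambda_q^{(k-1)}(p)>0$. These values also have modulus at most $|v(x)|$, because

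$$\lambda_q^{(k-1)}(x)\ge\lambda_q^{(k-1)}(p)\,\lambda_p^{(k)}(x)>0.$$

This proves (4.3).

Taking a critical node of $u$ for $x$ gives the first assertion. Moreover, (4.3) implies

$$Q_kv(x)^2+\sum_p\bigl(c_p^{(k)}\lambda_p^{(k)}(x)\bigr)^2\le5\,v(x)^2.$$

We multiply by $\Phi''(u(x))h_x\ge0$ and sum over the regular nodes $x$. This bounds the part of (4.2) that contains $\Phi''$. In view of (1.1) and $|\lambda_p^{(k)}|_1\le C$, it remains to show

$$|Q_kv|_1^2+\sum_{p\in\mathcal N_k}|c_p^{(k)}|^2\le C(j+1)|v|_1^2.\tag{4.4}$$

For a triangle $t$, let $t^*$ be the union of the triangles of the same level that meet $t$. These patches are connected, consist of boundedly many triangles and have bounded overlap. So (4.1) gives, on each level $i\le j$,

$$\sum_{t\in\mathcal T_i}(\operatorname{osc}_{t^*}v)^2\le C(j+1)|v|_1^2.\tag{4.5}$$

The values of $Q_kv$ at the vertices of $t\in\mathcal T_k$ lie in the interval $v(t^*)$. Hence $\int_t|\nabla Q_kv|^2\,dx\le C(\operatorname{osc}_{t^*}v)^2$, and (4.5) bounds the first term of (4.4).

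If $k\ge1$ and $p\in\mathcal N_k$ lies in $t\in\mathcal T_{k-1}$, then both $Q_kv(p)$ and $Q_{k-1}v(p)$ lie in $v(t^*)$. Hence $|c_p^{(k)}|\le\operatorname{osc}_{t^*}v$. Each $t$ contains at most six such nodes, so (4.5) bounds the second term as well. For $k=0$, that term is at most $C|Q_0v|_1^2$ by the equivalence of norms on $\mathcal S_0$. □

## 5. Asymptotic Convergence Rates

We set $\tau=1$ if $a(\cdot,\cdot)$ is local, and $\tau=j+1$ otherwise.

**Lemma 5.1.** *There is a constant $c_0>0$, depending only on $a_1/a_0$ and $\mathcal T_0$, such that for both methods*

$$\|Ev\|_u^2\le\bigl(1-c_0\tau^{-2}(j+1)^{-2}\bigr)\|v\|_u^2\qquad\forall v\in\mathcal S^\circ.$$

*Proof.* Let $\mathcal I_k$ be the set of indices $l$ belonging to level $k$. If $l$ is the index of $\mu_p^{(k)}$, put $v_l=c_p^{(k)}\lambda_p^{(k)}$. By Lemma 4.1 and (2.2),

$$v_l\in\operatorname{span}\{\mu_l\},\qquad\sum_{l\in\mathcal I_k}v_l=Q_kv-Q_{k-1}v.$$

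Define $e_0=v$, $d_l=P_{\mu_l}e_{l-1}$ and $e_l=e_{l-1}-d_l$, so that $e_m=Ev$. Write

$$X_k^2=\sum_{l\in\mathcal I_k}\|d_l\|_u^2,\qquad Y_k^2=\sum_{l\in\mathcal I_k}\|v_l\|_u^2.$$

Since $e_l$ is orthogonal to $\mu_l$, we have

$$\|v\|_u^2-\|Ev\|_u^2=\sum_{k=0}^jX_k^2\tag{5.1}$$

and $a_u(v,v_l)=\sum_{i\le l}a_u(d_i,v_l)$. We sum the latter identity over $l$. The components $v_l$ that come after level $k$ add up to $Q_{k-1}v$, and therefore

$$\|v\|_u^2=\sum_{k=0}^j\Bigl[a_u\Bigl(\sum_{i\in\mathcal I_k}d_i,\,Q_{k-1}v\Bigr)+\sum_{\substack{i,l\in\mathcal I_k\\ i\le l}}a_u(d_i,v_l)\Bigr].\tag{5.2}$$

By (2.2), at most three directions of level $k$ are non-zero on any triangle of $\mathcal T_k$. Applying this to gradients and to nodal values, and using (1.1), we get

$$\Bigl\|\sum_{l\in A}\xi_l\mu_l\Bigr\|_u^2\le\frac{3a_1}{a_0}\sum_{l\in A}\|\xi_l\mu_l\|_u^2\qquad\forall A\subset\mathcal I_k,\ \xi_l\in\mathbb R.\tag{5.3}$$

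So the first term in the bracket is at most $CX_k\|Q_{k-1}v\|_u$.

The second term is at most $C\tau X_kY_k$. For local $a(\cdot,\cdot)$, this follows from the Cauchy–Schwarz inequality, because each direction is orthogonal to all but boundedly many directions of its level.

For general $a(\cdot,\cdot)$, identify $\mathcal I_k$ with $\{1,\dots,2^n\}$ after padding with zero terms. As $\#\mathcal I_k\le C4^k$, we can take $n+1\le C(j+1)$. The set $\{i<l\}$ is the disjoint union of the rectangles $A\times A'$, where $A$ and $A'$ are the left and right halves of a dyadic interval. Dyadic intervals of equal length are disjoint. By (5.3) and the Cauchy–Schwarz inequality, each of the $n$ lengths thus contributes at most

$$\sum_{A\times A'}\Bigl\|\sum_{i\in A}d_i\Bigr\|_u\Bigl\|\sum_{l\in A'}v_l\Bigr\|_u\le CX_kY_k.$$

The diagonal contributes at most $X_kY_k$, and the claimed bound follows.

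Inserting both bounds and (4.2) into (5.2), we arrive at

$$\|v\|_u^2\le C\tau(j+1)^{1/2}\|v\|_u\sum_{k=0}^jX_k\le C\tau(j+1)\|v\|_u\Bigl(\sum_{k=0}^jX_k^2\Bigr)^{1/2}.$$

Together with (5.1), this proves the lemma. □

The main result now follows.

**Theorem 5.2.** *Assume that the minimizer $u$ of (1.2) satisfies the non-degeneracy condition (3.1). Let $(u^\nu)$ be generated from any $u^0\in\mathcal S_j$ by the standard or the truncated method of Section 2. Then $u^\nu\to u$, and there is an index $\nu_j$ such that*

$$\|u-u^{\nu+1}\|_u\le\bigl(1-c\,(j+1)^{-4}\bigr)\|u-u^\nu\|_u\qquad\forall\nu\ge\nu_j.\tag{5.4}$$

*If $a(\cdot,\cdot)$ is local, then $(j+1)^{-4}$ can be replaced by $(j+1)^{-2}$. The constant $c>0$ depends only on $a_1/a_0$ and $\mathcal T_0$.*

*Proof.* Convergence was shown in Proposition 2.1. Put $\eta=c_0\tau^{-2}(j+1)^{-2}$. Lemma 5.1 gives $\|E\|_u\le1-\eta/2$, where we may assume $c_0\le1$. As a product of orthogonal projections, $G$ has norm at most one. By Lemma 3.1,

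$$\|u-u^{\nu+1}\|_u\le\bigl(1-\tfrac\eta2+O(\|u-u^\nu\|_u)\bigr)\|u-u^\nu\|_u.$$

The $O$-term is eventually below $\eta/4$, and the assertion holds with $c=c_0/4$. □

Theorem 5.2 contains Theorems 5.6 and 6.1 of [8]. Indeed, if $\mathcal S^\circ\neq\{0\}$, then $\Phi''\ge0$ forces $\gamma_j\ge1$, so that (5.4) implies (1.3). If $\mathcal S^\circ=\{0\}$, then Lemma 3.1 shows that $u^\nu=u$ for large $\nu$. The exponent $-2$ is indicated in [8] for the standard method, provided that $\Phi''(u(p))$ is uniformly bounded and the coefficients of $a(\cdot,\cdot)$ are of class $C^1$. Here locality suffices, for both methods.

As in [8], the estimate is asymptotic. The index $\nu_j$ depends on the discrete problem, the local obstacles and Lipschitz constants, and the initial iterate. The nonlinearity can delay the onset of (5.4), but it does not enter the bound for the rate.

## References

[1] L. Badea. Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals. *SIAM J. Numer. Anal.*, 44:449–477, 2006.

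[2] L. Badea. Global convergence rate of a standard multigrid method for variational inequalities. *IMA J. Numer. Anal.*, 34:197–216, 2014.

[3] J.H. Bramble, J.E. Pasciak, J. Wang, and J. Xu. Convergence estimates for multigrid algorithms without regularity assumptions. *Math. Comp.*, 57:23–45, 1991.

[4] S.C. Brenner and L.R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, New York, third edition, 2008.

[5] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27:1–44, 2009.

[6] C. Gräser and O. Sander. Truncated nonsmooth Newton multigrid methods for block-separable minimization problems. arXiv:1709.04992.

[7] R. Kornhuber. Monotone multigrid methods for elliptic variational inequalities I. *Numer. Math.*, 69:167–184, 1994. (Source of the local obstacles and the truncation used in [8].)

[8] R. Kornhuber. On constrained Newton linearization and multigrid for variational inequalities. *Numer. Math.*, 91:699–721, 2002.

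[9] R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. *Contemp. Math.*, 180:49–60, 1994.

[10] N. Neuß. V-cycle convergence with unsymmetric smoothers and application to an anisotropic model problem. *SIAM J. Numer. Anal.*, 35:1201–1212, 1998.

[11] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

[12] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[13] J. Park. Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity. arXiv:2308.09997.

[14] J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630.

[15] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

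[16] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 15:573–597, 2002.

[17] H. Yserentant. On the multi-level splitting of finite element spaces. *Numer. Math.*, 49:379–412, 1986.
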